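\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Scan}{Scan}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
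\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{CA-DCA: Uniform Directional Stationarity in Sum-of-Max DC Programs and Its Polynomial-Time Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider difference-of-convex programs in $n$ variables in which a sum of
$p$ maxima, each of at most $q$ smooth convex pieces, is subtracted from a
smooth convex function. The randomized active-set method RA-DCA has
directionally stationary accumulation points if its numerical active sets are
consistent in the limit and its sketches are subspace embeddings. Its exact
safeguard may have to inspect $q^p$ vertices. We replace this safeguard by a
polynomial-time rule that scans one Gaussian line whose covariance is computed
by semidefinite programming. The resulting method, CA-DCA, solves one DCA
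subproblem per iteration and needs neither hypothesis. Almost surely, its
accumulation points satisfy a uniform form of directional stationarity that
also controls every inactive piece. Relative to the smoothness constant, the
modulus of this condition is $O((q/\log q)\log(2\min\{n,p\}))$. A computable
certificate falls below $\eps$ within $O(1/\eps)$ expected iterations. At
relative accuracy $\theta$ the method attains the dimension-free modulus
$O((q/\log q)\log(1/\theta))$. For every $q\ge2$ and every sufficiently small
$\theta$, improving the latter by more than an absolute constant factor is
NP-hard, even for affine pieces.
\end{abstract}

\noindent\textbf{Keywords:} sum-of-max DC programming, directional
stationarity, randomized active-set methods, semidefinite rounding, hardness
of approximation

\medskip
\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C22, 90C60, 49J52, 68W20

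\section{Introduction}

\subsection{Motivation and contributions}

Many nonsmooth difference-of-convex (DC) programs minimize a function of the form
\begin{equation}\label{eq:problem}
 F(x)=g(x)-h(x),\qquad
 h(x)=\sum_{\ell=1}^p\max_{i\in\cI_\ell}\psi_{\ell i}(x),\qquad x\in\R^n,
\end{equation}
where $g$ and all $\psi_{\ell i}$ are smooth and convex, $|\cI_\ell|\le q$,
and $q\ge2$. A \emph{selection} $s\in\cI=\cI_1\times\dots\times\cI_p$ picks
one piece in each block. Its aggregate piece, aggregate gradient, and gap are
\[
 \psi_s=\sum_\ell\psi_{\ell s_\ell},\qquad v_s=\nabla\psi_s,\qquad
 \gamma_s=h-\psi_s\ge0 .
\]
The DC algorithm (DCA) linearizes one aggregate piece and solves a convex
subproblem. Whether its limits are directionally stationary, or only critical,
depends on how that piece is chosen.

Niu's RA-DCA \cite{niu} makes the choice by sketching the nearly active
gradients. Its main theorem \cite[Theorem 4.7]{niu} gives almost-sure
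directional stationarity of accumulation points for $p=1$. It requires an
embedding of the whole active span. It also assumes that the numerical active
sets capture every piece active at a limit, which is a condition on the
trajectory and can fail (Example \ref{ex:fail}). The extension to $p>1$
maximizes a residual over a Cartesian product of active sets, and the greedy
rules used in \cite{niu} in its place have no proved guarantee.

Other methods reach directional stationarity without the consistency
condition. Pang, Razaviyayn, and Alvarado \cite{pang}, Lu, Zhou, and Sun
\cite{lu}, and Le Thi, Huynh, and Pham Dinh \cite{lethi} enumerate or sample
nearly active pieces, of which \eqref{eq:problem} may have $q^p$. Beck and
Hallak \cite{beck} search along a spanning set of directions. Feng and Yuan
\cite{feng} perturb the linearization point, and Greenstein and Hallak
\cite{greenstein} add a random trial step to an arbitrary base method. Several
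of these works allow constraints or nonsmooth $g$, which we do not. The
qualitative property is thus well understood. We ask how strong a form of it
can be reached, and certified, in polynomial time.

To measure this, we use the residual
\begin{equation}\label{eq:phi}
 \Phi_M(x)=\max_{s\in\cI}
 \Bigl\{\frac{\norm{v_s(x)-\nabla g(x)}^2}{2M}-\gamma_s(x)\Bigr\},\qquad M>0,
\end{equation}
and call $x$ \emph{$M$-stationary} if $\Phi_M(x)=0$. This implies directional
stationarity, and it becomes stronger as the \emph{modulus} $M$ decreases. Let
$\Lambda$ bound the smoothness constant of the DCA subproblem. Enumerating all
selections attains $M=O(\Lambda)$ at exponential cost. Searching along
coordinate lines attains $M=O(\Lambda n)$ (Lemma \ref{lem:coarse}), and
uniformly random lines do little better (Example \ref{ex:hidden}). Put
\[
 r=\min\{n,p\},\qquad \kappa=\sum_{j=2}^q\frac1{\log j},
 \qquad\text{so that}\qquad \frac{q-1}{\log q}\le\kappa\le\frac{4q}{\log q}.
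\]
Logarithms are natural, and the upper bound follows by splitting the sum at
$\sqrt q$.

We propose a covariance-adapted DCA (CA-DCA), which keeps the subproblem of
RA-DCA and changes the selection rule. Theorem \ref{thm:main} shows that, for
\begin{equation}\label{eq:mstar}
 M\ge M_*:=\Lambda\min\{10r,\ 1200\,\kappa\log(2r)\},
\end{equation}
the expected sum of the residuals $\Phi_M(x^k)$ is at most $18$ times the
initial optimality gap, plus the solver tolerances. Accumulation points are
therefore $M$-stationary almost surely, with no consistency or embedding
hypothesis. For bounded $q$, the modulus is logarithmic rather than linear in
the dimension. Theorems \ref{thm:accuracy} and \ref{thm:hard} then show that,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best modulus attainable in
polynomial time at a fixed small relative accuracy $\theta$ is
\[
 \Theta\Bigl(\Lambda\,\frac{q}{\log q}\,\log\frac1\theta\Bigr).
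\]

The tools come from approximation algorithms. Gaussian rounding of
semidefinite relaxations goes back to \cite{gw,nesterov}. Our orthogonality
constraints are those of the basic relaxation for constraint satisfaction
\cite{raghavendra}. The ratio $q/\log q$ is familiar from two-variable
constraints over an alphabet of size $q$ \cite{kkt}, and logarithmic losses
occur for ratio objectives in \cite{bcmv}. The lower bound uses the Smooth
Label Cover subspace of \cite{grsw,brs}. The new ingredients are a rounding
inequality that handles the gaps $\gamma_s$ through a heavy-tailed step
length, and a multiscale test function showing that the resulting loss is
unavoidable.

\subsection{Model classes and applications}

\emph{Single maxima.} For $p=1$, the setting of \cite[Theorem 4.7]{niu}, we
have $M_*=10\Lambda$. The method is then deterministic and solves no
semidefinite program.

\emph{Two-piece penalties.} Binary and complementarity penalties built from
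minima of two affine functions have $q=2$. For unconstrained models of this
kind, $M_*=O(\Lambda\log(2r))$ although there are $2^p$ selections.

\emph{Clustering.} Least-squares clustering with $q$ centers has one block per
data point. The ratio $M_*/\Lambda$ is then bounded independently of the number
of data points.

\subsection{Organization}

Section \ref{sec:problem} relates $\Phi_M$ to directional stationarity, and
Section \ref{sec:algorithm} states the method. Section \ref{sec:convergence}
contains the convergence theory and Section \ref{sec:hard} the lower bound.
Section \ref{sec:implementation} accounts for the cost of an iteration, and
Section \ref{sec:conclusion} concludes. Appendix \ref{sec:appendix} derives
the subspace problem used in the reduction.

\section{Problem class and stationarity}\label{sec:problem}

A point $x$ is directionally stationary if, for all $d\in\R^n$,
\[
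 F'(x;d)=\min_{s:\,\gamma_s(x)=0}\ip{\nabla g(x)-v_s(x)}{d}\ge0 .
\]
As in \cite[Lemma 2.1]{niu}, this holds exactly when
$R_{\rm d}(x):=\max_{s:\,\gamma_s(x)=0}\norm{v_s(x)-\nabla g(x)}$ vanishes.
The residual $R_{\rm d}$ is discontinuous. Charging each piece its gap removes
the discontinuity. The same device appears in Polak's optimality functions
\cite{polak} and in the comparison of nearly active pieces in \cite{lu,lethi}.

\begin{lemma}\label{lem:phi}
Let $\nabla g$ be $L_g$-Lipschitz.
\begin{enumerate}
\item $\Phi_M$ is continuous, nonnegative, and nonincreasing in $M$. For all $s$,
\[
 \norm{v_s(x)-\nabla g(x)}^2\le2M\bigl(\gamma_s(x)+\Phi_M(x)\bigr).
\]
In particular, $R_{\rm d}(x)^2\le2M\Phi_M(x)$.
\item If $M\ge L_g$, every global minimizer is $M$-stationary.
\item If every $v_s$ is $L_h$-Lipschitz, then for all $x,y$,
\[
 F(y)\ge F(x)-\Phi_M(x)-\tfrac{M+L_h}{2}\norm{y-x}^2 .
\]
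\item If $g=\frac L2\norm{\cdot}^2$ and the pieces are affine, then
\[
 \Phi_M(x)=F(x)-\min_y\bigl\{F(y)+\tfrac{M-L}2\norm{y-x}^2\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:phi}, since some gap is zero. For part 2, put
$w=v_s(x)-\nabla g(x)$. Smoothness of $g$ and convexity of $\psi_s$ give
$F(x+w/M)\le F(x)+\gamma_s(x)-\norm w^2/(2M)$. For the other parts, write
\begin{equation}\label{eq:phidual}
 \Phi_M(x)=\max_{s,d}\bigl\{\ip{v_s(x)-\nabla g(x)}d-\gamma_s(x)
 -\tfrac M2\norm d^2\bigr\}.
\end{equation}
Let $d=y-x$ and let $s$ be active at $y$. Then
$h(y)\le h(x)-\gamma_s(x)+\ip{v_s(x)}d+\frac{L_h}2\norm d^2$ and
$g(y)\ge g(x)+\ip{\nabla g(x)}d$, which gives part 3. For part 4, substitute
$\max_s\{\ip{v_s}d-\gamma_s(x)\}=h(y)-h(x)$ and
$\ip{\nabla g(x)}d=g(y)-g(x)-\frac L2\norm d^2$ in \eqref{eq:phidual}.
\end{proof}

\begin{example}[RA-DCA without active-set consistency]\label{ex:fail}
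Let $n=p=1$, $g(x)=x^2/2$, $\psi_1(x)=\sqrt{1+x^2}$, and
$\psi_2(x)=\psi_1(x)-x$. Then $F$ is coercive. Run RA-DCA from $x^0=1$ with no
proximal term and with summable active-set tolerances $\eps_k<(k+1)^{-1/2}$.
If $x^k=(k+1)^{-1/2}$, the second piece has gap $x^k>\eps_k$ and is ignored.
Both branches of RA-DCA then give $x^{k+1}=\psi_1'(x^k)=(k+2)^{-1/2}$, whatever
the sketch. Hence $x^k\to0$ and $R_{\rm d}(x^k)\to0$, but $R_{\rm d}(0)=1$.
\end{example}

\begin{example}[A nearby inactive piece]\label{ex:hidden}
Let $a=n^{-1/2}(1,\dots,1)$ and
$F(x)=\frac12\norm x^2-\max\{0,\ip ax-1/(4M)\}$. The origin is a strict local
minimizer, yet $\Phi_M(0)=1/(4M)$. The line spanned by a unit vector $d$
contains a better point if and only if $\ip ad^2>1/(2M)$. No coordinate line
qualifies when $n\ge2M$. By concentration on the sphere, a uniformly random
line qualifies with probability at most $2e^{-n/(4M)}$. Thus, for $M=O(\log n)$,
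comparing objective values along uniformly random lines needs superpolynomially
many trials to leave the origin.
\end{example}

\section{The CA-DCA algorithm}\label{sec:algorithm}

Each iteration builds a short list of selections, takes the one with the best
score, and makes the proximal DCA step
\begin{equation}\label{eq:update}
 x^{k+1}=\argmin_y\Bigl\{g(y)-\ip{v_{s^k}(x^k)}{y-x^k}
 +\frac\sigma2\norm{y-x^k}^2\Bigr\}.
\end{equation}
It also computes an upper bound $U_k$ on $\Phi_M(x^k)$. Algorithm
\ref{alg:main} states the iteration, and its components are defined below. All
ties are broken by fixed rules.

\begin{algorithm}[ht]
\caption{CA-DCA}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0$; $\sigma\ge0$; $\Lambda\ge L_g+\sigma$; $M\ge10\Lambda$;
tolerances $\eta_k>0$
\For{$k=0,1,2,\dots$}
 \State Choose $\bar s$ with $\gamma_{\bar s}(x^k)=0$ and form the list $\cC$
 of Section \ref{sec:list}
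 \If{$M\ge10\Lambda r$}
  \State Set $U_k=5\max_{s\in\cC}S(s)$
 \Else
  \State For each $t\in\cT$, find a feasible $\eta_k$-optimal solution of
  \eqref{eq:sdp}
  \State Keep the solution $(t,X,Y,Z)$ with the largest value $Q$
  \State Set $U_k=S(\bar s)+Q+\eta_k$
  \State Draw $u\sim\mathcal N(0,X)$ and add $\Scan(u)$ to $\cC$
 \EndIf
 \State Choose $s^k\in\argmax_{s\in\cC}S(s)$ and compute $x^{k+1}$ by
 \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Scores and line scans}

Fix the current point $x$ and the active selection $\bar s$, and omit the
argument $x$. Set
\[
 c=v_{\bar s}-\nabla g,\qquad
 a_{\ell i}=\nabla\psi_{\ell i}-\nabla\psi_{\ell\bar s_\ell},\qquad
 \gamma_{\ell i}=\psi_{\ell\bar s_\ell}-\psi_{\ell i}\ge0,\qquad
 a_s=\sum_\ell a_{\ell s_\ell}.
\]
Then $v_s-\nabla g=c+a_s$ and $\gamma_s=\sum_\ell\gamma_{\ell s_\ell}$. The
\emph{score} of $s$ is
\[
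 S(s)=\frac{\norm{c+a_s}^2}{4\Lambda}-\gamma_s .
\]
The linearized gain from changing pieces along a displacement $d$ is the
nonnegative convex function
\[
 H(d)=\max_s\{\ip{a_s}d-\gamma_s\}=\sum_\ell H_\ell(d),\qquad
 H_\ell(d)=\max_{i\in\cI_\ell}\{\ip{a_{\ell i}}d-\gamma_{\ell i}\}.
\]
Along a line $\{\lambda u:\lambda\in\R\}$, each $H_\ell$ is an upper envelope
of at most $q$ affine functions of $\lambda$. Merging their breakpoints gives a
list $\Scan(u)$ of at most $p(q-1)+1$ selections. For every $\lambda\in\R$,
some member of $\Scan(u)$ attains $H(\lambda u)$.

\subsection{Deterministic candidates}\label{sec:list}

The list $\cC$ always contains $\bar s$. If $n<p$, it also contains
$\Scan(e_1),\dots,\Scan(e_n)$ for the coordinate vectors $e_j$.

If $p\le n$, it contains instead two selections $s^+$ and $s^-$. In each block,
let $i_\ell$ maximize $\norm{a_{\ell i}}^2/(16\Lambda)-\gamma_{\ell i}$. Choose
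signs $\epsilon_\ell\in\{\pm1\}$ successively so that
\[
 \Bigl\langle\epsilon_\ell a_{\ell i_\ell},
 \sum_{\ell'<\ell}\epsilon_{\ell'}a_{\ell'i_{\ell'}}\Bigr\rangle\ge0 .
\]
The selection $s^\pm$ uses $i_\ell$ in the blocks with $\epsilon_\ell=\pm1$,
and $\bar s_\ell$ in the others.

\subsection{Covariance program}

Write $j=(\ell,i)$ for a piece. If $a_j\ne0$, then $\gamma_j/\norm{a_j}$ is the
distance at which its linearization can catch up with that of the active piece.
Let $\cT$ consist of $0$ and these distances. For $t\in\cT$, define
\[
 J_\ell^t=\{j=(\ell,i):a_j\ne0,\ \gamma_j\le t\norm{a_j}\},\qquad
 J^t=\bigcup_\ell J^t_\ell .
\]
These are numerical active sets with tolerance $t$, and $|J^t_\ell|\le q-1$.
The method examines all of them, so it needs no active-set tolerance schedule.

The variables are a symmetric $n\times n$ matrix $X$, a matrix $Y$ with columns
$y_j\in\R^n$ for $j\in J^t$, and a symmetric matrix $Z$ indexed by $J^t$:
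\begin{equation}\label{eq:sdp}
\begin{aligned}
 \max\quad&W-\tfrac M5R^2,\qquad\text{where }
 W=\sum_{j\in J^t}\bigl(\ip{a_j}{y_j}-\gamma_jZ_{jj}\bigr),\quad
 R=\sqrt{\tr X+t^2},\\
 \text{s.t.}\quad&\begin{pmatrix}X&Y\\Y^\top&Z\end{pmatrix}\succeq0,\qquad
 \sum_{j\in J^t_\ell}Z_{jj}\le1,\qquad
 Z_{jj'}=0\ \ (j\ne j'\in J^t_\ell),\qquad \ell=1,\dots,p.
\end{aligned}
\end{equation}
This is a semidefinite program, since $R^2$ is affine in $X$. The matrix stands
for the second moments of a displacement and of the indicators of the pieces
it selects. The term $t^2$ charges for admitting distant pieces.

\section{Convergence analysis}\label{sec:convergence}

\subsection{Basic assumptions and descent}

\begin{assumption}\label{ass:basic}
The function $g$ is convex with $L_g$-Lipschitz gradient, and
$g+\frac\sigma2\norm\cdot^2$ is $\mu$-strongly convex for some $\mu>0$. Every
$\psi_{\ell i}$ is convex and continuously differentiable, and
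$\Delta:=F(x^0)-\inf F<\infty$.
\end{assumption}

For $p=1$ these conditions are contained in \cite[Assumption 4.1]{niu}. Write
$S_k=S(s^k)$ for the winning score, and note that $S_k\ge S(\bar s)\ge0$.

\begin{lemma}[Descent]\label{lem:descent}
Under Assumption \ref{ass:basic}, let $w^k=v_{s^k}(x^k)-\nabla g(x^k)$. Then
\begin{equation}\label{eq:descent}
 F(x^{k+1})\le F(x^k)-S_k-\frac{\norm{w^k}^2}{4\Lambda},
\end{equation}
and $\mu\norm{x^{k+1}-x^k}\le\norm{w^k}$. In particular, $\sum_kS_k\le\Delta$.
\end{lemma}

\begin{proof}
The objective $f$ of \eqref{eq:update} is $\mu$-strongly convex, has
$\Lambda$-Lipschitz gradient, and satisfies $\nabla f(x^k)=-w^k$. This gives
the step bound and
\[
 f(x^{k+1})\le f(x^k+w^k/\Lambda)\le g(x^k)-\norm{w^k}^2/(2\Lambda).
\]
By convexity of $\psi_{s^k}$,
$h(x^{k+1})\ge h(x^k)-\gamma_{s^k}(x^k)+\ip{v_{s^k}(x^k)}{x^{k+1}-x^k}$. Hence
$F(x^{k+1})\le F(x^k)+\gamma_{s^k}(x^k)-\norm{w^k}^2/(2\Lambda)$, which is
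\eqref{eq:descent}.
\end{proof}

\subsection{Deterministic screening and the certificate}

In this subsection and the next we fix an iteration $k$ and condition on the
past. The number $U_k$ is then deterministic, and $S_k$ depends only on $u$.

\begin{lemma}[Coarse screening]\label{lem:coarse}
If some $s\in\cC$ attains $H(d)$, then
\begin{equation}\label{eq:line}
 H(d)\le2S_k+2\Lambda\norm d^2 .
\end{equation}
For every $d\in\R^n$,
\begin{equation}\label{eq:coarse}
 H(d)\le4S_k+4\Lambda r\norm d^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\norm{a_s}^2\le2\norm{c+a_s}^2+2\norm c^2$, every $s\in\cC$ satisfies
\begin{equation}\label{eq:reduced}
 \frac{\norm{a_s}^2}{8\Lambda}-\gamma_s\le S(s)+S(\bar s)\le2S_k .
\end{equation}
Together with $\ip{a_s}d\le\norm{a_s}^2/(8\Lambda)+2\Lambda\norm d^2$, this
proves \eqref{eq:line}.

If $n<p$, convexity and \eqref{eq:line} give
$H(d)\le\frac1n\sum_jH(nd_je_j)\le2S_k+2\Lambda n\norm d^2$. If $p\le n$, the
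choice of signs gives
\[
 \sum_\ell\norm{a_{\ell i_\ell}}^2\le\norm{a_{s^+}-a_{s^-}}^2
 \le2\norm{a_{s^+}}^2+2\norm{a_{s^-}}^2 .
\]
Using $\ip ad\le\norm a^2/(16\Lambda)+4\Lambda\norm d^2$ in each block, and
then \eqref{eq:reduced}, we obtain
\[
 H(d)-4\Lambda p\norm d^2
 \le\sum_\ell\Bigl(\frac{\norm{a_{\ell i_\ell}}^2}{16\Lambda}
 -\gamma_{\ell i_\ell}\Bigr)
 \le\sum_\pm\Bigl(\frac{\norm{a_{s^\pm}}^2}{8\Lambda}-\gamma_{s^\pm}\Bigr)
 \le4S_k.\qedhere
\]
\end{proof}

\begin{lemma}[Certificate]\label{lem:cert}
In both branches of Algorithm \ref{alg:main}, $\Phi_M(x^k)\le U_k$.
\end{lemma}

\begin{proof}
We have $\ip cd\le S(\bar s)+\Lambda\norm d^2$ and $\Lambda\le M/10$. Thus
\eqref{eq:phidual} gives
\[
 \Phi_M(x^k)\le S(\bar s)+\max_d\bigl\{H(d)-\tfrac{2M}5\norm d^2\bigr\}.
\]
If $M\ge10\Lambda r$, the right side is at most $5S_k=U_k$ by \eqref{eq:coarse}.

Otherwise, fix $d$ and let $t$ be the largest element of $\cT$ with
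$t\le\norm d$. Every piece $j\notin J^t$ has $\ip{a_j}d-\gamma_j\le0$. In each
block with $H_\ell(d)>0$, mark one maximizing piece, and let
$z\in\{0,1\}^{J^t}$ indicate the marked pieces. The choice $X=dd^\top$,
$Y=dz^\top$, $Z=zz^\top$ is feasible for \eqref{eq:sdp}, with $W=H(d)$ and
$R^2\le2\norm d^2$. Therefore $H(d)-\frac{2M}5\norm d^2\le Q+\eta_k$.
\end{proof}

\subsection{Gaussian rounding}

For $t\in\cT$, let
\[
 H^t=\sum_\ell H^t_\ell\le H,\qquad
 H^t_\ell(d)=\max\bigl(\{0\}\cup\{\ip{a_j}d-\gamma_j:j\in J^t_\ell\}\bigr).
\]
The next lemma recovers a constant fraction of $W$ on a single Gaussian line.
Its random step length is used only in the analysis, because the algorithm
scans the entire line.

\begin{lemma}[Rounding with a heavy-tailed step]\label{lem:round}
Let $(X,Y,Z)$ be feasible for \eqref{eq:sdp} and let $u\sim\mathcal N(0,X)$.
Let $\lambda$ be independent of $u$, with density $2\kappa\lambda^{-3}$ on
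$[\sqrt\kappa,\infty)$. Then $\E H^t(\lambda u)\ge W/8$.
\end{lemma}

\begin{proof}
It suffices to treat one block $\ell$. Put $z_j=Z_{jj}$. If $z_j=0$, then
$y_j=0$ and $j$ contributes nothing to $W$. We therefore keep only
$J=\{j\in J_\ell^t:z_j>0\}$, which we may assume nonempty.

\emph{Reduction to independent variables.} Let $(u,\zeta)$ be a centered
Gaussian vector, independent of $\lambda$, whose covariance is the matrix in
\eqref{eq:sdp}. The variables $\xi_j=\zeta_j/\sqrt{z_j}$, $j\in J$, are
independent standard normals. The vector $\omega=(\ip{a_j}u)_{j\in J}$
satisfies $\E[\omega\mid\xi]=A\xi$, where
$A_{jj'}=\ip{a_j}{y_{j'}}/\sqrt{z_{j'}}$.

The function $\Psi(w)=\max_{j\in J}(|w_j|-\gamma_j)_+$ is convex and invariant
under changes of sign of the coordinates. For a diagonal sign matrix $D$, the
variables $\Psi(\lambda DAD\xi)$ and $\Psi(\lambda A\xi)$ therefore have the
same law. The average of $DAD$ over all such $D$ is $\diag(A)$. Moreover,
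$H^t_\ell(\lambda u)+H^t_\ell(-\lambda u)\ge\Psi(\lambda\omega)$. The symmetry
of $u$ and two applications of Jensen's inequality now give
\begin{equation}\label{eq:diag}
 2\,\E H^t_\ell(\lambda u)\ge\E\Psi(\lambda\omega)\ge\E\Psi(\lambda A\xi)
 \ge\E\Psi(\lambda\diag(A)\xi).
\end{equation}

\emph{A covering estimate.} Let $E_j$ be the event $\lambda^2\xi_j^2z_j\ge1$.
We claim that every nonempty $I\subseteq J$ satisfies
\begin{equation}\label{eq:cover}
 \Prob\Bigl(\bigcup_{j\in I}E_j\Bigr)\ge\frac{z(I)}4,\qquad
 z(I):=\sum_{j\in I}z_j\le1 .
\end{equation}
Number the elements of $I$ so that $z_1\ge z_2\ge\cdots$. Since $|I|\le q-1$,
we have $\sum_{i\le|I|}1/\log(i+1)\le\kappa$. Hence some $i\le|I|$ satisfies
$\kappa z_i\log(i+1)\ge z(I)$.

For two independent standard normals $\xi',\xi''$ and $y>0$,
\[
 \Prob(\xi'^2<y)^2\le\Prob(\xi'^2+\xi''^2<2y)=1-e^{-y}.
\]
Consequently
\[
 \Prob\Bigl(\max_{j\le i}\xi_j^2<\log(i+1)\Bigr)
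 \le\Bigl(\frac i{i+1}\Bigr)^{i/2}\le2^{-1/2}<\frac34 .
\]
Independently, $\lambda^2\ge\kappa/z(I)$ has probability $z(I)$. If this holds
and some $j\le i$ has $\xi_j^2\ge\log(i+1)$, then $E_j$ occurs, because
$z_j\ge z_i$. This proves \eqref{eq:cover}.

\emph{Integration.} Put $\beta_j=|A_{jj}|/\sqrt{z_j}-\gamma_j$. On $E_j$ we
have $\Psi(\lambda\diag(A)\xi)\ge\beta_j$. By \eqref{eq:cover},
\[
 \E\Psi(\lambda\diag(A)\xi)
 \ge\int_0^\infty\Prob\Bigl(\bigcup_{j:\,\beta_j>y}E_j\Bigr)dy
 \ge\frac14\sum_{j\in J}z_j(\beta_j)_+
 \ge\frac14\sum_{j\in J}\bigl(\ip{a_j}{y_j}-\gamma_jz_j\bigr).
\]
Combine this with \eqref{eq:diag} and sum over the blocks.
\end{proof}

The second moment of $\lambda$ diverges logarithmically. Truncating it produces
the logarithmic factor in the modulus.

\begin{proposition}[Screening estimate]\label{prop:screen}
The following bounds hold conditionally on the past.
\begin{enumerate}
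\item If $M\ge M_*$, then $U_k\le18\,\E S_k+\eta_k$.
\item If $\norm{v_s(x^k)}\le G$ for all $s$, $0<\theta\le\frac12$, and
$M\ge700\Lambda\kappa\log(1/\theta)$, then
\[
 U_k\le17\,\E S_k+\eta_k+\frac{\theta G^2}{4\Lambda}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $M\ge10\Lambda r$, then $U_k=5S_k$ and both claims hold. Assume
$M<10\Lambda r$, and let $t,W,R$ refer to the retained solution, so that
\begin{equation}\label{eq:U}
 U_k\le\E S_k+W-\tfrac M5R^2+\eta_k .
\end{equation}
Let $B$ be any constant with $H^t(d)\le B\norm d$ for all $d$, and let
$\Gamma\ge1$. For $\lambda\le\sqrt\kappa\,\Gamma$, bound $H^t(\lambda u)$ by
\eqref{eq:line}, which applies because $\Scan(u)\subseteq\cC$. For larger
$\lambda$, bound it by $B\lambda\norm u$. We have $\E\norm u^2\le R^2$ and
\[
 \E[\lambda^2;\,\lambda\le\sqrt\kappa\,\Gamma]=2\kappa\log\Gamma,\qquad
 \E[\lambda;\,\lambda>\sqrt\kappa\,\Gamma]=2\sqrt\kappa/\Gamma .
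\]
Lemma \ref{lem:round} therefore yields
\begin{equation}\label{eq:master}
 W\le16\,\E S_k+32\Lambda\kappa R^2\log\Gamma+\frac{16\sqrt\kappa\,BR}{\Gamma}.
\end{equation}

For part 1, let $b_\ell$ be a longest vector among the $a_j$ with
$j\in J^t_\ell$, or zero if this set is empty. We may take
$B=\sum_\ell\norm{b_\ell}$. The span of the $b_\ell$ has an orthonormal basis
$\{f_i\}$ with at most $r$ elements. For each nonzero $b_\ell$, some $i$ and
some sign satisfy $\pm\ip{b_\ell}{f_i}\ge\norm{b_\ell}/\sqrt r$. Since
$t\le R$, for this choice
\[
 H_\ell(\pm2\sqrt r\,Rf_i)\ge2R\norm{b_\ell}-t\norm{b_\ell}\ge R\norm{b_\ell}.
\]
All $H_\ell$ are nonnegative, so \eqref{eq:coarse} gives
\[
 BR\le\sum_{i,\pm}H(\pm2\sqrt r\,Rf_i)\le8rS_k+32\Lambda r^3R^2 .
\]
Take $\Gamma=128\sqrt\kappa\,r^3$. The last term of \eqref{eq:master} is then
at most $\E S_k+4\Lambda R^2$. From $M_*\le M<10\Lambda r$ we get
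$M\ge1200\Lambda\kappa\log(2r)$ and $\kappa<r$. Hence $\Gamma\le(2r)^7$. Since
$\kappa\log2\ge1$,
\[
 W\le17\,\E S_k+228\Lambda\kappa\log(2r)R^2\le17\,\E S_k+\tfrac M5R^2 .
\]
Now \eqref{eq:U} gives part 1.

For part 2, we have $\norm{a_s}\le2G$ for all $s$. Take $B=2G$ and
$\Gamma=8/\sqrt\theta$. By the arithmetic--geometric mean inequality, the last
term of \eqref{eq:master} is at most
$16\Lambda\kappa R^2+\theta G^2/(4\Lambda)$. For $\theta\le\frac12$ we have
$32\log\Gamma+16\le140\log(1/\theta)$. Thus
$W\le16\,\E S_k+\frac M5R^2+\theta G^2/(4\Lambda)$, and \eqref{eq:U} gives
part 2.
\end{proof}

\subsection{Almost-sure uniform directional stationarity}

\begin{theorem}[Uniform directional stationarity]\label{thm:main}
Let Assumption \ref{ass:basic} hold, let $M\ge M_*$ as in \eqref{eq:mstar},
and let $E_\eta=\sum_k\eta_k<\infty$. Then the iterates of CA-DCA satisfy
\begin{equation}\label{eq:sum}
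 \E\sum_{k=0}^\infty\Phi_M(x^k)\le\E\sum_{k=0}^\infty U_k\le18\Delta+E_\eta .
\end{equation}
With probability one, $\Phi_M(x^k)\to0$ and every accumulation point is
$M$-stationary, hence directionally stationary. For $\eps>0$, the first index
$k_\eps$ with $U_{k_\eps}\le\eps$ satisfies
\[
 \Phi_M(x^{k_\eps})\le\eps,\qquad \E k_\eps\le\frac{18\Delta+E_\eta}{\eps}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:cert} gives $0\le\Phi_M(x^k)\le U_k$. Take expectations in part
1 of Proposition \ref{prop:screen}, sum over $k$, and use $\sum_kS_k\le\Delta$.
This proves \eqref{eq:sum}. The series are then finite almost surely, so their
terms tend to zero. By Lemma \ref{lem:phi}, $\Phi_M$ is continuous, so it
vanishes at every accumulation point, and so does $R_{\rm d}$. Finally,
$\eps k_\eps\le\sum_kU_k$.
\end{proof}

Accumulation points exist whenever $\{F\le F(x^0)\}$ is compact. If the $v_s$
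are $L_h$-Lipschitz, then by Lemma \ref{lem:phi} each accumulation point
$\bar x$ is almost surely a global minimizer of
$F+\frac{M+L_h}2\norm{\cdot-\bar x}^2$.

\begin{remark}[Unknown smoothness constant]
The condition $\Lambda\ge L_g+\sigma$ is used only for \eqref{eq:descent}. If
$L_g$ is unknown, one can test that inequality and, on failure, reject the step
and double both $\Lambda$ and $M$. The number of rejections is bounded
deterministically. On a compact level set the scores are bounded, so rejected
steps add a bounded amount to $\sum_kS_k$. The almost-sure conclusions then hold
for the final value of $M$.
\end{remark}

\subsection{Finite accuracy and whole-sequence convergence}

At a prescribed accuracy, the modulus need not depend on $n$ or $p$.

\begin{theorem}[Dimension-free modulus]\label{thm:accuracy}
Let Assumption \ref{ass:basic} hold, and let $G>0$ bound every $\norm{v_s}$ on
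$\{F\le F(x^0)\}$. For $0<\theta\le\frac12$, put $\eps=\theta G^2/\Lambda$, and
run CA-DCA with $\eta_k=\eps/4$ and $M\ge700\Lambda\kappa\log(1/\theta)$. Then
$\Phi_M(x^{k_\eps})\le\eps$ and $\E k_\eps\le34\Delta/\eps$.
\end{theorem}

\begin{proof}
The event $\{k_\eps>k\}$ is determined by $x^0,\dots,x^k$. On this event, part
2 of Proposition \ref{prop:screen} shows that the conditional expectation of
$S_k$ is at least $\eps/34$. Hence
$\Delta\ge\frac\eps{34}\sum_k\Prob(k_\eps>k)=\frac\eps{34}\E k_\eps$. The
residual bound is Lemma \ref{lem:cert}.
\end{proof}

A $C^1$ function $f$ satisfies the \L ojasiewicz inequality at $\bar x$ if
$|f(x)-f(\bar x)|^\beta\le C\norm{\nabla f(x)}$ near $\bar x$, for some
$\beta\in(0,1)$ and $C>0$. Real analytic functions and $C^1$ semialgebraic
functions do so at every point \cite{kurdyka}. The finite-length argument of
\cite{ama} applies to CA-DCA; compare \cite[Theorem 3.3]{lethi}.

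\begin{corollary}
In Theorem \ref{thm:main}, suppose also that $\{F\le F(x^0)\}$ is compact and
that every $g-\psi_s$ satisfies the \L ojasiewicz inequality at every point.
Then $\sum_k\norm{x^{k+1}-x^k}<\infty$, and the limit is almost surely
$M$-stationary.
\end{corollary}

\begin{proof}
Let $\bar x$ be an accumulation point, so that
$\delta_k=F(x^k)-F(\bar x)\downarrow0$. If some $\delta_k$ is zero, the
sequence is constant from then on by Lemma \ref{lem:descent}. Assume otherwise.
On a small ball around $\bar x$, every active selection is also active at
$\bar x$, and the finitely many \L ojasiewicz inequalities hold with common
$\beta$ and $C$. For $x^k$ in this ball,
\[
 \delta_k^\beta\le C\norm{v_{\bar s}(x^k)-\nabla g(x^k)}\le C\norm{w^k},
\]
where the last step uses $S(s^k)\ge S(\bar s)$. Concavity and Lemma
\ref{lem:descent} give
\[
 \delta_k^{1-\beta}-\delta_{k+1}^{1-\beta}
 \ge\frac{(1-\beta)\norm{w^k}^2}{4\Lambda\delta_k^\beta}
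 \ge\frac{(1-\beta)\mu}{4\Lambda C}\norm{x^{k+1}-x^k}.
\]
Start at an index where $\norm{x^k-\bar x}$ and $\delta_k$ are sufficiently
small. Summing this inequality shows by induction that the later iterates stay
in the ball and have finite total length.
\end{proof}

\section{Optimality of the modulus}\label{sec:hard}

Fix $q$, $\theta$, and $\chi>0$. An instance of $\mathrm{STAT}(q,\theta,\chi)$
is a problem \eqref{eq:problem} with $g=\frac L2\norm\cdot^2$, $L>0$, affine
pieces, and rational data, together with a positive rational bound
$G\ge\max_s\norm{v_s}$. The task is to find a rational point $x$ with
\[
 \Phi_{\chi L}(x)\le\theta G^2/L .
\]
Solutions exist whenever $\chi\ge1$, by Lemma \ref{lem:phi}. With $x^0=0$,
$\sigma=0$, and $\Lambda=L$, we have $\Delta\le G^2/(2L)$. By Theorem
\ref{thm:accuracy}, CA-DCA solves the problem in at most $17/\theta$ expected
iterations when $\chi\ge700\kappa\log(1/\theta)$.

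\begin{theorem}[Matching hardness]\label{thm:hard}
Let $q\ge2$, $0<\theta\le2^{-160}q^{-8}$, and
$\chi\le10^{-7}\kappa\log(1/\theta)$. A polynomial-time algorithm for
$\mathrm{STAT}(q,\theta,\chi)$ implies $\mathrm P=\mathrm{NP}$. A randomized
one with success probability $2/3$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

In particular, $M_*$ cannot be replaced by any constant multiple of $\Lambda$
in a polynomial-time version of Theorem \ref{thm:main}, even for $q=2$, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. The reduction starts from the following
consequence of \cite{grsw,brs}, which is derived in Appendix
\ref{sec:appendix}.

\begin{lemma}\label{lem:subspace}
For every $\delta\in(0,1)$ there is an integer $K$ such that, given a rational
subspace $\cU\subseteq(\R^K)^N$, it is NP-hard to distinguish the following
cases.
\begin{description}
\item[Yes:] $\cU$ contains a vector $x^*=(x^*_1,\dots,x^*_N)$ in which every
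$x^*_b$ is a coordinate vector of $\R^K$.
\item[No:] Every $x\in\cU$ satisfies
$\sum_{b=1}^N\norm{x_b}_\infty\le\delta\sqrt N\norm x$.
\end{description}
\end{lemma}

\subsection{A multiscale test function}

Let $m=q-1$ and $\nu=\log q$, and fix an integer $T\ge1$. For each scale
$\tau\in\{1,\dots,T\}$, take independent uniform signs
$\epsilon_1,\dots,\epsilon_K$ and independent labels
$\omega_1,\dots,\omega_K\in\{0,\dots,m\}$, with $\Prob(\omega_j=i)=4^{-\tau}/m$
for $i\ge1$. For $y\in\R^K$, set
\[
 \xi_{\tau i}(y)=\sum_{j:\,\omega_j=i}\epsilon_jy_j,\qquad
 \varphi(y)=\sum_{\tau=1}^T4^\tau\,
 \E\max\{0,\ \xi_{\tau1}(y)-1,\dots,\xi_{\tau m}(y)-1\}.
\]
Writing out the expectations expresses $\varphi$ as a sum of $T(2q)^K$ maxima
of $q$ rational affine pieces. A coordinate vector gains the same amount at
every scale. For a vector with small entries, the contributions decay
geometrically away from a single scale.

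\begin{lemma}\label{lem:test}
Every aggregate gradient of $\varphi$ has norm at most $2^{T+1}$. Moreover,
$\varphi(2e_j)=T/2$ for every $j$, and for every $y\in\R^K$,
\begin{equation}\label{eq:test}
 \varphi(y)\le\frac{100\nu}{m}\norm y^2+7\nu4^T\norm y_\infty .
\end{equation}
\end{lemma}

\begin{proof}
We have $\E\sum_i\xi_{\tau i}(y)^2=4^{-\tau}\norm y^2$. An aggregate gradient
$v$ therefore satisfies
\[
 \ip vy\le\sum_\tau4^\tau\,\E\max_i|\xi_{\tau i}(y)|
 \le\sum_\tau2^\tau\norm y\le2^{T+1}\norm y .
\]
At $y=2e_j$, the maximum at scale $\tau$ equals $1$ with probability
$4^{-\tau}/2$ and is zero otherwise. This gives $\varphi(2e_j)=T/2$.

For \eqref{eq:test}, fix $y\ne0$ and $\tau$, and put
\[
 \varsigma^2=4^{-\tau}\norm y^2/m,\qquad
 \beta=\min\{\sqrt\nu/\varsigma,\ 1/\norm y_\infty\},\qquad
 \Xi=\max\{0,\xi_{\tau1}(y),\dots,\xi_{\tau m}(y)\}.
\]
Since $\cosh z-1\le z^2$ for $|z|\le1$,
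\[
 \E e^{\beta\xi_{\tau i}(y)}
 =\prod_j\Bigl(1+\frac{4^{-\tau}}m\bigl(\cosh(\beta y_j)-1\bigr)\Bigr)
 \le e^{\beta^2\varsigma^2}\le q .
\]
Thus $\E e^{\beta\Xi}\le q^2$, and $\Prob(\beta\Xi>2\nu+z)\le e^{-z}$ for
$z\ge0$. It follows that
\[
 (\E\Xi^3)^{1/3}\le\frac{2\nu+6^{1/3}}\beta\le\frac{5\nu}\beta
 =\max\{u_\tau,\ 5\nu\norm y_\infty\},\qquad
 u_\tau:=5\cdot2^{-\tau}\sqrt{\nu/m}\,\norm y .
\]
Because $(\Xi-1)_+\le\min\{\Xi,\Xi^3\}$, we obtain
$\E(\Xi-1)_+\le\min\{u_\tau,u_\tau^3\}+5\nu\norm y_\infty$. The numbers
$u_\tau$ form a geometric sequence with ratio $\frac12$, so
\[
 \sum_\tau4^\tau\min\{u_\tau,u_\tau^3\}
 =\frac{25\nu}m\norm y^2\sum_\tau\min\{u_\tau^{-1},u_\tau\}
 \le\frac{100\nu}m\norm y^2 .
\]
Finally, $5\sum_{\tau\le T}4^\tau\le7\cdot4^T$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Set
\[
 T=\lfloor\tfrac18\log_2(1/\theta)\rfloor,\qquad
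 L=800\lceil\nu\rceil/m,\qquad M=T/16 .
\]
Then $T\ge20$, $q\le2^T$, $\theta\le2^{-8T}$, and $800/q\le L\le800$. Also
$T\ge\frac1{16}\log(1/\theta)$ and
$m/\lceil\nu\rceil\ge q/(5\nu)\ge\kappa/20$. Hence $\chi L\le M$ and
$\Phi_M\le\Phi_{\chi L}$.

Apply Lemma \ref{lem:subspace} with a constant $\delta\in(0,1)$ such that
$\delta\le L/(56\nu8^T)$. Let $P$ be the orthogonal projector onto $\cU$, which
is rational and computable in polynomial time. Define
\[
 g(x)=\tfrac L2\norm x^2,\qquad h(x)=\sum_{b=1}^N\varphi\bigl((Px)_b\bigr),\qquad
 G=2^{T+1}\lceil\sqrt N\rceil .
\]
This instance has polynomial size, since $q$, $T$, and $K$ are constants. By
Lemma \ref{lem:test}, its aggregate gradients have norm at most
$2^{T+1}\sqrt N\le G$. The required accuracy is
\begin{equation}\label{eq:epsbound}
 \eps=\theta G^2/L\le16\cdot2^{-6T}N/L\le N .
\end{equation}
Let $x$ be any solution, so that $\Phi_M(x)\le\eps$. We show that
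$\norm x>2^{-T}\sqrt N$ holds exactly in the Yes case. Testing this inequality
then decides the problem of Lemma \ref{lem:subspace}.

\emph{Yes case.} Suppose that $\norm x\le2^{-T}\sqrt N$, and let $y=2x^*$. Then
$h(y)=TN/2$, $h(x)\le2^{T+1}\sqrt N\norm x\le2N$, and $\norm{y-x}\le3\sqrt N$.
By \eqref{eq:phidual},
\[
 \Phi_M(x)\ge h(y)-h(x)-L\ip x{y-x}-\tfrac M2\norm{y-x}^2
 \ge N\Bigl(\frac T2-2-3L2^{-T}-\frac{9T}{32}\Bigr)>N .
\]
This contradicts \eqref{eq:epsbound}.

\emph{No case.} Let $v$ be an aggregate gradient active at $x$. Lemma
\ref{lem:phi} gives $\norm{Lx-v}\le\sqrt{2M\eps}$. By convexity, $h\ge0$, and
\eqref{eq:test},
\[
 \ip vx\le h(2x)-h(x)\le h(2x)
 \le\tfrac L2\norm x^2+14\nu4^T\delta\sqrt N\norm x .
\]
Since $L\norm x^2=\ip{Lx-v}x+\ip vx$, we conclude that
\[
 \norm x\le\frac{2\sqrt{2M\eps}}L+\frac{28\nu4^T\delta}L\sqrt N .
\]
The second term is at most $\frac122^{-T}\sqrt N$ by the choice of $\delta$. By
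\eqref{eq:epsbound}, the square of the first term is at most
\[
 \frac{8T2^{-6T}N}{L^3}\le\frac{Tq^32^{-6T}N}4\le\frac{4^{-T}N}4 .
\]
Hence $\norm x\le2^{-T}\sqrt N$.
\end{proof}

\section{Implementation}\label{sec:implementation}

An iteration evaluates $\nabla g$ and the values and gradients of at most $pq$
pieces, including the inactive ones. Consecutive selections in a line scan can
be arranged to differ in one block. All their scores are therefore obtained in
$O(pq(n+\log(pq)))$ operations. There are at most $n+1$ scans, and forming
$s^\pm$ costs $O(npq)$.

The remaining screening work consists of at most $pq$ semidefinite programs of
order at most $n+pq$. Each has the strictly feasible point $X=I$, $Y=0$,
$Z=I/q$. Feasibility implies $|\ip{a_j}{y_j}|\le\norm{a_j}\sqrt{\tr X}$, so
comparison with the zero matrix shows that optimal solutions satisfy
$\tr X\le(5\sum_j\norm{a_j}/M)^2$. For rational data, the ellipsoid method
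\cite{gls} thus finds a feasible $\eta_k$-optimal solution in time polynomial
in the input length and $\log(1/\eta_k)$.

For the instances of Section \ref{sec:hard}, the update is $x^{k+1}=v_{s^k}/L$,
so encoding lengths do not grow. Exact Gaussian samples are not needed either.
If a rational approximation $\tilde u$ is scanned, then \eqref{eq:line} gives
\[
 H(\lambda u)\le2S_k+2\Lambda\lambda^2\norm{\tilde u}^2
 +2G\lambda\norm{u-\tilde u}.
\]
This bound is used only for $\lambda\le\sqrt\kappa\,\Gamma$. Polynomially many
random bits make $\E\norm{u-\tilde u}^2$ exponentially small, and hence make
the added error in \eqref{eq:master} at most $\eps/4$. The iteration bound of
Theorem \ref{thm:accuracy} at most doubles, and the certificate is unaffected.
Theorems \ref{thm:accuracy} and \ref{thm:hard} therefore apply in the same
model of computation.

\section{Conclusions}\label{sec:conclusion}

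One Gaussian line with an adapted covariance, together with a short
deterministic list, can replace the subspace embedding, the consistency
hypothesis, and the aggregate enumeration in the theory of RA-DCA. The limit
points satisfy a stronger condition than directional stationarity, and the
method certifies that condition to any accuracy $\eps$ in $O(1/\eps)$ expected
iterations. At fixed small relative accuracy, its modulus has the best order in
$q$ and $\theta$ available to a polynomial-time method, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

The results are theoretical. The constants have not been optimized, and the
semidefinite programs cost more than a sketch of an explicit active set. We
have shown that the factor $\log(2r)$ in \eqref{eq:mstar} cannot be replaced by
a constant, but not that its growth in $r$ is optimal. Constraints, nonsmooth
$g$, and implicitly represented top-$k$ terms are not covered.

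\appendix

\section{The Subspace Problem}\label{sec:appendix}

A Smooth Label Cover instance is a regular graph on $N$ vertices with a map
$\pi_{eb}:\{1,\dots,K\}\to\{1,\dots,K'\}$ for every edge $e$ and endpoint $b$.
A labeling satisfies $e=\{b,b'\}$ if the labels of $b$ and $b'$ have the same
image under $\pi_{eb}$ and $\pi_{eb'}$. We use the following result of
\cite{grsw}, in the form stated in \cite[Theorem 2.1 of the arXiv version]{brs}.

\begin{theorem}\label{thm:slc}
For all $\zeta,\gamma>0$ there are integers $K,K'$ depending on
$(\zeta,\gamma)$, and an integer $t$ depending only on $\zeta$, with the
following property. It is NP-hard to distinguish instances in which some
labeling satisfies every edge from instances in which every labeling satisfies
less than a $\zeta$-fraction of the edges. This holds for instances such that
\begin{enumerate}
\item for each vertex $b$ and labels $i\ne j$, at most a $\gamma$-fraction of
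the edges $e$ at $b$ have $\pi_{eb}(i)=\pi_{eb}(j)$;
\item every fiber of every $\pi_{eb}$ has at most $t$ elements;
\item every set of $\alpha N$ vertices induces at least an
$\alpha^2/2$-fraction of the edges.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:subspace}]
We follow the decoding argument of \cite[Section 3]{brs}. Put $\beta=\delta/3$,
$\alpha=\beta^2$, $\zeta=\alpha^6/64$, and $\gamma=\alpha^6/(1024t^4)$, where
$t=t(\zeta)$. Let $\cU$ consist of the vectors $x$ such that
\[
 \sum_{i\in\pi_{eb}^{-1}(j)}x_{bi}=\sum_{i\in\pi_{eb'}^{-1}(j)}x_{b'i}
 \qquad\text{for all edges }e=\{b,b'\}\text{ and all }j .
\]
A labeling that satisfies every edge gives the vector $x^*$.

Now suppose that every labeling satisfies less than a $\zeta$-fraction of the
edges. We claim that, for each $x\in\cU$, the set
$V_0=\{b:\norm{x_b}\le1,\ \norm{x_b}_\infty\ge\alpha\}$ has fewer than
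$\alpha N$ elements. Suppose otherwise. For $b\in V_0$, let
\[
 A_b=\{i:|x_{bi}|\ge\alpha/2\},\qquad B_b=\{i:|x_{bi}|\ge\alpha/(4t)\},
\]
so that $|A_b|\le4/\alpha^2$ and $|B_b|\le16t^2/\alpha^2$. By property 1,
$\pi_{eb}$ fails to be injective on $B_b$ for at most a fraction
$\gamma|B_b|^2/2\le\alpha^2/8$ of the edges at $b$. By property 3, at least an
$\alpha^2/4$-fraction of all edges lie inside $V_0$ and have this injectivity
at both ends.

Let $e=\{b,b'\}$ be such an edge. Choose $i$ with $|x_{bi}|\ge\alpha$, and put
$j=\pi_{eb}(i)$. At either end, the fiber over $j$ contains at most one index
of $B_b$, respectively $B_{b'}$. Its remaining indices contribute at most
$\alpha/4$ in absolute value. The common fiber sum thus has absolute value at
least $3\alpha/4$, and so the fiber at $b'$ meets $A_{b'}$. Independent uniform
labels from the sets $A_b$ therefore satisfy $e$ with probability at least
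$\alpha^4/16$. In expectation they satisfy at least a fraction
$\alpha^6/64=\zeta$ of all edges. This contradiction proves the claim.

Finally, let $x\in\cU$ with $\norm x^2=N$, and split
$\sum_b\norm{x_b}_\infty$ into three parts. Vertices with $\norm{x_b}>1/\beta$
contribute at most $\beta\sum_b\norm{x_b}^2=\beta N$. Vertices with
$\norm{x_b}_\infty<\beta$ contribute at most $\beta N$. By the claim applied to
$\beta x$, fewer than $\beta^2N$ vertices remain, and each contributes at most
$1/\beta$. The total is at most $3\beta N=\delta\sqrt N\norm x$, and the
general case follows by scaling.
\end{proof}

\end{document}
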